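\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{nota}{Notation}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Low}{\mathcal{U}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
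\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}

\title{Intersection property and the length of interaction resolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sergeant-Perthuis showed that, over a well-founded poset, a collection of vector subspaces with the intersection property has an interaction decomposition. We measure the failure of this statement over other posets by the least length of a resolution by decomposable collections, all sums being algebraic. For the factor spaces of a product of sets with at least two points each, indexed by any algebra of sets of coordinates that has cardinality $\aleph_n$, this length is exactly $n+1$. With countably many nontrivial coordinates, the same holds for continuous functions on a compact product and for $L^p$ functions of independent variables. In particular the factor spaces of $\{0,1\}^{\N}$, indexed by all subsets of $\N$, have no resolution of length one, and have one of length two if and only if the continuum hypothesis holds. We also characterize the meet-semilattices over which the intersection property guarantees a resolution of length at most one: they are those for which every filter of finitely generated lower sets has a countable base.

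\smallskip
\noindent\textbf{MSC2020 subject classifications:} Primary 18G20; secondary 06E05, 03E75, 62H22\\
\noindent\textbf{Keywords.} Interaction decomposition, factor spaces, projective dimension, continuum hypothesis
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}

Consider a product $E=\prod_{i\in I}E_i$. The factor space $\F(a)$ of a set $a\subseteq I$ consists of the functions on $E$ that depend only on the coordinates in $a$. When $I$ is finite there are subspaces $S_b$, the interaction subspaces of graphical models \cite[Appendix B]{Lauritzen}, with
\begin{equation}\label{eq-decomposition}
\F(a)=\bigoplus_{b\subseteq a}S_b\qquad\text{for all }a\subseteq I.
\end{equation}

In \emph{Intersection property and interaction decomposition} \cite{SP}, Sergeant-Perthuis proves that over a well-founded poset such a decomposition exists exactly when an intersection property holds. For infinite $I$ he deduces \eqref{eq-decomposition} for the functions of finitely many coordinates. Bennequin, Peltre, Sergeant-Perthuis and Vigneaux \cite{BPSV} give a categorical version of the equivalence for posets of locally finite dimension.

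The full factor spaces of an infinite product still have the intersection property, and so do their continuous and $L^p$ variants. One may therefore hope to extend \eqref{eq-decomposition} to them, if necessary by allowing relations between the interactions, then relations between these relations, and so on. We determine how many such layers are needed.

\begin{nota}
Vector spaces are over a field $\K$, which is $\R$ whenever a topology or a measure is involved. We put $[n]=\{0,\dots,n\}$. For a poset $\A$, $\Low(\A)$ is the set of its lower sets and $\hat a=\{b\in\A\mid b\le a\}$. The set of finitely generated lower sets, $\emptyset$ included, is $\Low_f(\A)$. A \emph{collection} over $\A$ is an increasing map $\U$ from $\A$ to the subspaces of a vector space $V$. For $T\subseteq\A$ we put $\U(T)=\sum_{a\in T}\U(a)$.
\end{nota}

Following \cite{SP}, $\U$ has the \emph{intersection property} if
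\begin{equation}\tag{I}
\U(\B)\cap\U(\B')=\U(\B\cap\B')\qquad\text{for all }\B,\B'\in\Low(\A),
\end{equation}
and the \emph{strong intersection property} (sI) if the same holds for arbitrary intersections of lower sets. A functor from $\A$ to vector spaces is \emph{decomposable} if it is isomorphic to one of the form $a\mapsto\bigoplus_{b\le a}S_b$, with the inclusions as morphisms.

\begin{defn*}[Interaction resolution]
A \emph{resolution of length $n$} of $\U$ is an exact sequence of functors
\[
0\to D_n\to\dots\to D_0\to\U\to0
\]
in which every $D_j$ is decomposable, possibly zero. We write $\pd\U$ for the least such $n$, and $\pd\U=\infty$ if there is none.
\end{defn*}

The decomposable functors are exactly the projective ones \cite{HL}, so $\pd$ is the usual projective dimension. The equivalence theorem of \cite{SP} gives $\pd\U=0$ whenever $\U$ has (I) and $\A$ is well-founded.

\begin{rem}
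As in \cite{SP}, sums are algebraic. The Hoeffding decomposition of $L^2$ for infinitely many independent variables (see \cite{Dobler}) is a Hilbert sum, and does not conflict with what follows.
\end{rem}

\subsection{Main results of this document}

\subsubsection{Factor spaces}
We consider three collections over $\Pa(I)$. In each of them the space attached to $a$ consists of functions of the coordinates in $a$.
\begin{itemize}
\item $\F$: all functions $E\to\K$, where each $E_i$ has at least two points.
\item $\F_c$: continuous functions, where each $E_i$ is compact Hausdorff with at least two points.
\item $\F_p$, for $1\le p\le\infty$: classes in $L^p$ of a product probability measure, where each $E_i$ has an event of probability strictly between $0$ and $1$.
\end{itemize}
For a cardinal $\kappa$ put
\[
\ell(\kappa)=0\ \text{ if $\kappa$ is finite},\qquad \ell(\aleph_n)=n+1,\qquad \ell(\kappa)=\infty\ \text{ if }\kappa\ge\aleph_\omega .
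\]

\begin{thm}\label{thm-factor}
Let $\A\subseteq\Pa(I)$ be nonempty and closed under set differences.
\begin{enumerate}
\item One has $\pd\F|_\A=\sup_{a\in\A}\ell(|\hat a|)$.
\item If the members of $\A$ are countable, the same formula holds for $\F_c$ and $\F_p$.
\item If $\A$ is a lower set of $\Pa(I)$ with an infinite member, then $\pd\F_c|_\A=\pd\F_p|_\A=\ell(2^{\aleph_0})$.
\end{enumerate}
\end{thm}

The hypothesis covers every algebra of sets, for which the formula reads $\ell(|\A|)$, and every lower set of $\Pa(I)$. For the poset of finite subsets it gives the value $0$ found in \cite{SP}. A single infinite member in a lower set raises the value to at least $2$.

\begin{cor}
Let $I=\N$ and let $\U$ be $\F$, $\F_c$ or $\F_p$, over $\Pa(\N)$. Then $\U$ has no resolution of length one. It has one of length two if and only if $2^{\aleph_0}=\aleph_1$, and one of finite length if and only if $2^{\aleph_0}<\aleph_\omega$.
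\end{cor}

\subsubsection{Equivalence theorem in length one}
Every meet-semilattice is isomorphic, through $a\mapsto\hat a$, to a family of sets closed under binary intersections. For such a poset, $\Low_f(\A)$ is a lattice under union and intersection. A \emph{filter} of it is a nonempty upper set closed under binary intersections. A \emph{base} of a filter is a subset such that every member of the filter contains a member of the subset. Let $\chi(\A)$ be the least infinite cardinal $\kappa$ such that every filter of $\Low_f(\A)$ has a base of size at most $\kappa$.

\begin{thm}\label{thm-equivalence}
Let $\A\subseteq\Pa(I)$ be nonempty and closed under binary intersections. The following are equivalent.
\begin{enumerate}
\item $\chi(\A)=\aleph_0$.
\item Every collection over $\A$ with \emph{(I)} has a resolution of length one.
\item $\F|_\A$ has a resolution of length one.
\end{enumerate}
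Moreover, whenever $\chi(\A)<\aleph_\omega$, every collection $\U$ over $\A$ with \emph{(I)} satisfies $\pd\U\le\pd\F|_\A$.
\end{thm}

So in this range the factor spaces, which motivated the theory, are its worst case.

\subsubsection{Relation to earlier work}
Property (I) is a flatness condition. Flat representations of posets need not be projective; see \cite{CG} for recent examples. Upper bounds on the projective dimension of flat objects by cardinals are classical \cite{Osofsky68,Goblot,GJ}, and Proposition \ref{prop-upper} is a bound of that kind. Our contribution lies mainly in the lower bounds.

Dependence of a homological dimension on the continuum was discovered by Osofsky, for instance for the global dimension of a countable product of fields \cite{Osofsky70}. The closest result to Theorem \ref{thm-factor} is Mitchell's computation for the constant functor on a directed set \cite{Mitchell}, which we use. After a short reduction (Proposition \ref{prop-filter}), it settles the Boolean algebras that have an ultrafilter needing as many generators as the algebra has elements, such as $\Pa(\N)$. It is far from enough in general: the algebra generated by the sets $\mathbb{Q}\cap(-\infty,t)$, $t\in\R$, has cardinality $2^{\aleph_0}$ and only countably generated ultrafilters. For such algebras we prove a different obstruction (Theorem \ref{thm-free}), valid over any poset. Its combinatorial step is Kuratowski's free set argument \cite{Kuratowski}.

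\subsection{Structure of this document}
Section \ref{sec-resolutions} contains general facts on resolutions. The upper bound is in Section \ref{sec-upper} and the obstructions are in Section \ref{sec-lower}. They are combined for Boolean algebras in Section \ref{sec-boolean}. Section \ref{sec-factor} applies them to factor spaces and proves the two theorems above.

\section{Resolutions and intersection property}\label{sec-resolutions}

Besides \cite{SP} and \cite{HL}, we use the following known facts about functors from a poset to vector spaces.

\begin{enumerate}
\item[(F1)] (Mitchell \cite{Mitchell}.) Let $\G$ be a nonempty downward directed poset and $\kappa$ the least size of a coinitial subset. The constant functor $\K$ on $\G$ has projective dimension $\ell(\kappa)$.
\item[(F2)] (See \cite{Osofsky68,Goblot}.) A directed union of at most $\aleph_n$ decomposable subfunctors $D_\lambda$ has projective dimension at most $n+1$. This also follows from (F1), because $\Ext^j(\varinjlim D_\lambda,N)=\varprojlim^j\Hom(D_\lambda,N)$.
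\item[(F3)] (Auslander's lemma \cite{Auslander}.) Suppose that a functor is the union of a continuous well-ordered chain of subfunctors starting from $0$. If the successive quotients have projective dimension at most $m$, so does the functor.
\end{enumerate}

\begin{nota}
Given a resolution of $\U$, write $D_j(a)=\bigoplus_{b\le a}S_{j,b}$ and $C_j=\bigoplus_{b\in\A}S_{j,b}$. Fix a basis of each $S_{j,b}$ and call $b$ the \emph{label} of its vectors. Supports always refer to the resulting basis of $C_j$. For $\B\in\Low(\A)$, let $C_j(\B)$ be the span of the basis vectors with label in $\B$. The maps of the resolution are the restrictions of linear maps $d:C_j\to C_{j-1}$ and $\varepsilon:C_0\to V$.
\end{nota}

\begin{lem}\label{lem-exact}
Let $\U$ have \emph{(I)} and a resolution of length $n$. For every $\B\in\Low(\A)$ the sequence
\[
0\to C_n(\B)\to\dots\to C_0(\B)\to\U(\B)\to0
\]
is exact. The collection $Z(a)=\ker\varepsilon\cap C_0(\hat a)$ has \emph{(sI)}.
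\end{lem}

\begin{proof}
Clearly $\varepsilon C_0(\B)=\U(\B)$. We claim that $Z(\B)=\ker\varepsilon\cap C_0(\B)$. It is enough to treat finitely generated $\B$, by induction on the number of generators. Let $\B=\B'\cup\hat a$, and let $x'\in C_0(\B')$ and $x\in C_0(\hat a)$ satisfy $\varepsilon(x'+x)=0$. By (I), $\varepsilon x=\varepsilon y$ for some $y\in C_0(\B'\cap\hat a)$. Then $x-y\in Z(a)$, and $x'+y\in Z(\B')$ by induction. This proves the claim.

Since $\B\mapsto C_0(\B)$ preserves intersections, $Z$ has (sI). If $n=0$ then $Z=0$ and we are done. Otherwise $D_n,\dots,D_1$ form a resolution of $Z$, and we conclude by induction on $n$.
\end{proof}

In particular, if $\U$ has (I) and $\pd\U=0$, the sum of all the interaction subspaces is direct in $V$, as is required in \cite{SP}.

\begin{cor}\label{cor-restriction}
If $\U$ has \emph{(I)} and $\B\in\Low(\A)$, then $\pd\U|_\B\le\pd\U$, with equality when $\U(\B)=\U(\A)$.
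\end{cor}

\begin{proof}
Restriction to a lower set preserves (I) and decomposability. Conversely, suppose that $\U(\B)=\U(\A)$, so that $\U(a)=\U(\hat a\cap\B)$ by (I). Given a resolution of $\U|_\B$, the functors $a\mapsto C_j(\hat a\cap\B)$ are decomposable over $\A$, and they resolve $\U$ by Lemma \ref{lem-exact}.
\end{proof}

\begin{defn}[Pure subspace]
For a subspace $W\subseteq V$ put $\U_W(a)=W\cap\U(a)$ and $(\U/W)(a)=(\U(a)+W)/W$. The sequence $0\to\U_W\to\U\to\U/W\to0$ is exact. We call $W$ \emph{pure} if $W\cap\U(\B)=\U_W(\B)$ for every $\B\in\Low(\A)$.
\end{defn}

\begin{lem}\label{lem-pure}
Let $\U$ have \emph{(I)} and let $W$ be pure. Then $\U_W$ and $\U/W$ have \emph{(I)}. If $W'\supseteq W$ and $W'/W$ is pure for $\U/W$, then $W'$ is pure. The union of a chain of pure subspaces is pure.
\end{lem}

\begin{proof}
The statements on $\U_W$ and on chains are immediate. Let $u\in\U(\B)$ and $u'\in\U(\B')$ with $u-u'\in W$. Purity applied to $\B\cup\B'$ gives $u-u'=w+w'$ with $w\in\U_W(\B)$ and $w'\in\U_W(\B')$. Then $u-w=u'+w'\in\U(\B\cap\B')$, so $\U/W$ has (I). Finally, a vector of $W'\cap\U(\B)$ is congruent modulo $W$ to a vector of $\U_{W'}(\B)$, and the difference lies in $W\cap\U(\B)=\U_W(\B)$.
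\end{proof}

\section{An upper bound over semilattices}\label{sec-upper}

In this section $\A$ is a meet-semilattice, $\kappa\ge\chi(\A)$, $\U$ has (I), and $V=\U(\A)$.

\begin{lem}\label{lem-few}
Let $W_0\subseteq V$ be finite dimensional. There is a set $\mathcal L(W_0)\subseteq\Low_f(\A)$ of size at most $\kappa$ with the following property. If $\B\in\Low(\A)$ and $v\in W_0\cap\U(\B)$, then $v\in\U(\B')$ for some $\B'\in\mathcal L(W_0)$ contained in $\B$.
\end{lem}

\begin{proof}
The set $\mathcal W=\{W_0\cap\U(\B)\mid\B\in\Low_f(\A)\}$ contains $W_0$ and is closed under intersections. It suffices to show that $|\mathcal W|\le\kappa$. Indeed, we can then take for $\mathcal L(W_0)$ the union, over $H\in\mathcal W$, of bases of size at most $\kappa$ of the filters $\{\B\in\Low_f(\A)\mid H\subseteq\U(\B)\}$.

Suppose that $|\mathcal W|>\kappa$. Choose $W\in\mathcal W$ of least dimension among those that contain more than $\kappa$ members of $\mathcal W$. Among the members of $\mathcal W$ strictly contained in $W$, more than $\kappa$ must then be maximal. List these without repetition as $H_\xi=W\cap\U(\B_\xi)$. By maximality, $W\subseteq\U(\B_\xi\cup\B_\eta)$ for $\xi\ne\eta$.

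The filter generated by the $\B_\xi$ is generated by at most $\kappa$ of them. Hence $\B_\xi\supseteq\B_{\eta_0}\cap\dots\cap\B_{\eta_m}$ for some $\xi$ and some $\eta_j\neq\xi$. Then $\B_\xi=\bigcap_j(\B_\xi\cup\B_{\eta_j})$, and (I) gives $W\subseteq\U(\B_\xi)$, a contradiction.
\end{proof}

\begin{prop}\label{prop-upper}
If $\chi(\A)\le\aleph_n$, then $\pd\U\le n+1$. This applies when $|\hat a|\le\aleph_n$ for all $a\in\A$.
\end{prop}

\begin{proof}
Put $\kappa=\aleph_n$ and let $v\in V$. Starting from $G_0=\{v\}$, define sets $G_k\subseteq V$ of size at most $\kappa$ as follows. For every subspace $W_0$ spanned by a finite subset of $G_k$, and every $\B'\in\mathcal L(W_0)$, choose a basis of $W_0\cap\U(\B')$. Write each of its vectors as a finite sum of vectors $u_a\in\U(a)$ with $a\in\B'$. Adding all these $u_a$ to $G_k$ gives $G_{k+1}$.

Let $W$ be the span of $\bigcup_kG_k$, and let $\A'$ be the subsemilattice generated by the indices $a$ that were used. Then $|\A'|\le\kappa$ and
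\[
W\cap\U(\B)=\U_W(\B\cap\A')\qquad\text{for all }\B\in\Low(\A).
\]
So $W$ is pure, and $\U_W$ is the directed union of the functors $a\mapsto\U_W(\hat a\cap P)$, where $P$ runs over the finite subsemilattices of $\A'$.

As $P$ is closed under meets, passing from a lower set of $P$ to the lower set it generates in $\A$ preserves binary intersections. Thus $\U_W|_P$ has (I), and by \cite{SP} it has a decomposition $(S_b,b\in P)$. Therefore $\U_W(\hat a\cap P)=\bigoplus_{b\in\hat a\cap P}S_b$ is decomposable as a functor of $a$. By (F2), $\pd\U_W\le n+1$.

Apply this construction to $\U/W$ and continue transfinitely. By Lemma \ref{lem-pure} we obtain a continuous chain of pure subspaces $W_\alpha$, from $0$ to $V$, such that each functor
\[
\U_{W_{\alpha+1}}/\U_{W_\alpha}\cong(\U/W_\alpha)_{W_{\alpha+1}/W_\alpha}
\]
has projective dimension at most $n+1$. Now use (F3).

For the last statement, the members of a filter that lie inside a fixed member form a base, and there are at most $\aleph_n$ of them.
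\end{proof}

\section{Obstructions to short resolutions}\label{sec-lower}

In this section $\A$ is any poset, $\U$ has (I), and $f\in\U(\A)$. Decomposability implies (sI) by \cite{SP}, which means that there is a least lower set $\B$ with $f\in\U(\B)$. We look for analogues of this for longer resolutions.

\subsection{Length one}

\begin{prop}\label{prop-one}
Let $\Phi=\{\B\in\Low(\A)\mid f\in\U(\B)\}$. If $\pd\U\le1$, there is a countable subset of $\Phi\cap\Low_f(\A)$ such that every member of $\Phi$ contains one of its members.
\end{prop}

\begin{proof}
Fix a resolution of length one and $x\in C_0$ with $\varepsilon x=f$. By Lemma \ref{lem-exact}, for each $\B\in\Phi$ we can choose $x_\B\in C_0(\B)$ and $y_\B\in C_1$ with $dy_\B=x-x_\B$. For each $c\in\A$ that is missed by some member of $\Phi$, choose such a member $\M_c$. There is a countable set $X$ of basis vectors that contains
\begin{itemize}
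\item the support of $x$;
\item the support of $de$, for every $e\in X\cap C_1$;
\item the support of $y_{\M_c}$, whenever $c$ labels a vector of $X$ and $\M_c$ is defined.
\end{itemize}

Let $\B\in\Phi$. Write $y_\B=y'+y''$, with $y'$ supported in $X$ and $y''$ outside $X$, and put
\[
x'=x-dy'=x_\B+dy''.
\]
Then $x'$ is supported in $X$ and $\varepsilon x'=f$. We claim that $x'\in C_0(\B)$.

Suppose that a vector of the support of $x'$ has a label $c\notin\B$, and let $\M=\M_c$. We have $d(y_\B-y_\M)=x_\M-x_\B\in C_0(\B\cup\M)$. Lemma \ref{lem-exact} and the injectivity of $d$ give $y_\B-y_\M\in C_1(\B\cup\M)$. The part of this vector outside $X$ is $y''$, so $y''\in C_1(\B\cup\M)$. Hence $x'\in C_0(\B\cup\M)$, which contradicts $c\notin\B\cup\M$.

The labels of the support of $x'$ therefore generate a member of $\Phi$ contained in $\B$. Since $X$ has only countably many finite subsets, the proof is complete.
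\end{proof}

\subsection{Directed upper sets}

\begin{prop}\label{prop-filter}
Let $\G$ be a nonempty downward directed upper set of $\A$, let $\kappa$ be the least size of a coinitial subset of $\G$, and put $\J=\A\setminus\G$. If $f\notin\U(\J)$ and $f\in\U(a)+\U(\J)$ for every $a\in\G$, then $\pd\U\ge\ell(\kappa)$.
\end{prop}

\begin{proof}
Take a resolution of length $n$. The functors $a\mapsto C_j(\hat a\cup\J)/C_j(\J)$ are decomposable over $\G$. By Lemma \ref{lem-exact} they resolve $\overline\U(a)=(\U(a)+\U(\J))/\U(\J)$. The class of $f$ is nonzero and lies in every $\overline\U(a)$ with $a\in\G$. A linear form on $V/\U(\J)$ equal to $1$ on this class makes the constant functor $\K$ a retract of $\overline\U$ over $\G$. By (F1), $\ell(\kappa)\le n$.
\end{proof}

\subsection{Lower sets in general position}

\begin{thm}\label{thm-free}
Let $n\in\N$. For each $i\in[n]$ let $(\B_{i,\xi},\xi\in\Omega_i)$ be a family of lower sets, with $|\Omega_i|\ge\aleph_i$. Assume that
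\begin{enumerate}
\item[(a)] $f\in\U(\B_{i,\xi})$ for all $i$ and $\xi$;
\item[(b)] for every finite $T\subseteq\A$ there is a finite set $N(T)$ such that, whenever $\xi_i\in\Omega_i\setminus N(T)$ for all $i\in[n]$,
\[
f\notin\U\Bigl(T\cap\bigcup_{i\in[n]}\B_{i,\xi_i}\Bigr).
\]
\end{enumerate}
Then $\pd\U\ge n+1$.
\end{thm}

\begin{proof}
We may assume that $|\Omega_i|=\aleph_i$. Replacing $N(T)$ by $\bigcup_{T'\subseteq T}N(T')$, we may also assume that $N$ is increasing. Suppose that $\U$ has a resolution of length $n$, and put $C_{n+1}=0$. For $i\in s\subseteq[n]$ let $\epsilon(i,s)=(-1)^{|\{j\in s\mid j<i\}|}$.

\smallskip
\underline{Lifting $f$.}
For $s\subseteq[n]$ and $\sigma\in\prod_{i\in s}\Omega_i$, put $\B_\sigma=\bigcup_{i\in s}\B_{i,\sigma_i}$. We choose $z_\sigma\in C_{|s|}$, by induction on $|s|$, so that $\varepsilon z_\emptyset=f$ and, for $s\ne\emptyset$,
\begin{equation}\label{eq-lift}
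dz_\sigma\equiv\sum_{i\in s}\epsilon(i,s)\,z_{\sigma|s\setminus i}\pmod{C_{|s|-1}(\B_\sigma)}.
\end{equation}
This is possible because, by Lemma \ref{lem-exact}, the complex $C/C(\B_\sigma)$ augmented by $\U(\A)/\U(\B_\sigma)$ is exact. For $|s|=1$ the right side of \eqref{eq-lift} is killed by the augmentation, by (a). For $|s|\ge2$ it is a cycle of the quotient, by the induction hypothesis and cancellation of signs. Note that $z_\sigma=0$ when $s=[n]$.

\smallskip
\underline{Choosing the indices.}
Let $X(\sigma)$ be the least set of basis vectors that contains the support of $z_\tau$ for every restriction $\tau$ of $\sigma$, and that spans a subcomplex of $C$. This set is finite. Let $T(\sigma)$ be its set of labels. We claim that some $\xi\in\prod_{i\in[n]}\Omega_i$ satisfies
\begin{equation}\label{eq-free}
\xi_i\notin N\bigl(T(\xi|_{[n]\setminus i})\bigr)\qquad\text{for all }i\in[n].
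\end{equation}
Choose $\xi_n,\xi_{n-1},\dots,\xi_0$ in this order. When $\xi_i$ is to be chosen, there are $\aleph_{i-1}$ possibilities for $(\xi_j)_{j<i}$, or a single one if $i=0$. Each excludes finitely many values of $\xi_i$. So some element of $\Omega_i$ is allowed by all of them, and the claim follows.

Put $X_i=X(\xi|_{[n]\setminus i})$ and $\overline C=C/C(\B_\xi)$. The basis vectors whose label is outside $\B_\xi$ give a basis of $\overline C$. For $s\subseteq[n]$ let $Y^s$ be the subcomplex of $\overline C$ spanned by the image of $\bigcap_{i\notin s}X_i$, with $Y^{[n]}=\overline C$. It increases with $s$ and contains the class $\bar z_s$ of $z_{\xi|s}$.

\smallskip
\underline{The class $\bar z_\emptyset$ is a boundary in $Y^\emptyset$.}
Let $Q^p=\bigoplus_{|s|=p}Y^s$, and define $\delta:Q^p\to Q^{p+1}$ by
\[
(\delta x)_s=\sum_{i\in s}\epsilon(i,s)\,x_{s\setminus i}.
\]
The map $\delta$ commutes with $d$, and $(Q,\delta)$ is a direct sum of complexes, one for each basis vector $e$ of $\overline C$. If $u=\{i\mid e\notin X_i\}$, then $e\in Y^s$ exactly when $s\supseteq u$. For $u\neq[n]$, the summand of $e$ is, up to signs and a shift, the augmented cochain complex of the simplex on $[n]\setminus u$, so it is exact. For $u=[n]$ it is concentrated in degree $n+1$. Hence $(Q,\delta)$ is exact at $Q^p$ for $0\le p\le n$. In particular $\delta$ is injective on $Q^0$.

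Let $z^p=(\bar z_s)_{|s|=p}$. By \eqref{eq-lift} we have $dz^p=\delta z^{p-1}$ for $1\le p\le n+1$. We find, for $p=n,\dots,0$, an element $y^p\in Q^p$ with components in $\overline C_{p+1}$ such that
\[
\delta(z^p-dy^p)=0.
\]
As $z^{n+1}=0$, we can take $y^n=0$. Given $y^p$ with $p\ge1$, exactness provides $y^{p-1}$ with $z^p-dy^p=\delta y^{p-1}$. Then
\[
\delta(z^{p-1}-dy^{p-1})=dz^p-d(z^p-dy^p)=0.
\]
For $p=0$ we obtain $\bar z_\emptyset=dy^0$ with $y^0\in Y^\emptyset$.

\smallskip
\underline{Conclusion.}
Lift $y^0$ to $y\in C_1$ supported in $X=\bigcap_iX_i$, and let $T$ be the set of labels of $X$. The vector $z_\emptyset-dy$ is supported in $X$ and belongs to $C_0(\B_\xi)$. Applying $\varepsilon$ gives $f\in\U(T\cap\B_\xi)$. On the other hand $\xi_i\notin N(T)$ for all $i$, by \eqref{eq-free} and because $N$ is increasing. This contradicts (b).
\end{proof}

\section{Main theorem for Boolean algebras}\label{sec-boolean}

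In this section $\A$ is a Boolean algebra, with complement $\neg$ and difference $\setminus$. The model for the next definition is a product of additive functions of disjoint groups of variables.

\begin{defn}[Interactions of every order]
A collection $\U$ over $\A$ has \emph{interactions of every order} if, for every $m\in\N$ and all pairwise disjoint nonzero $b_0,\dots,b_m$, there is a vector $f$ such that
\begin{align}
&f\in\U(\neg a)+\U(\neg(b_i\setminus a))&&\text{for all }i\in[m]\text{ and }a\le b_i,\tag{M1}\\
&f\notin\U(\neg e_0)+\dots+\U(\neg e_m)&&\text{for all nonzero }e_0\le b_0,\dots,e_m\le b_m.\tag{M2}
\end{align}
\end{defn}

\begin{lem}\label{lem-dichotomy}
If $|\A|\ge\aleph_n$, at least one of the following holds.
\begin{enumerate}
\item There are pairwise disjoint $b_0,\dots,b_n$ with $|\hat b_i|\ge\aleph_n$ for all $i$.
\item Some ultrafilter of $\A$ has no coinitial subset of size less than $\aleph_n$.
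\end{enumerate}
\end{lem}

\begin{proof}
For $n=0$ take $b_0=1$. For $n\ge1$, the set $\J=\{b\mid|\hat b|<\aleph_n\}$ is a proper ideal. If $\A/\J$ is infinite, it has $n+1$ pairwise disjoint nonzero elements. Lifting them to disjoint elements gives (1).

Otherwise $|\J|=|\A|$, and $\J$ is a finite intersection of maximal ideals. Suppose that each of these has a cofinal subset of size at most $\aleph_{n-1}$. Taking meets gives such a subset of $\J$, whence $|\J|\le\aleph_{n-1}$, which is false. So the complement of one of these maximal ideals satisfies (2).
\end{proof}

\begin{thm}\label{thm-boolean}
If a collection $\U$ over a Boolean algebra $\A$ has \emph{(I)} and interactions of every order, then $\pd\U=\ell(|\A|)$.
\end{thm}

\begin{proof}
The upper bound is \cite{SP} for finite $\A$, and Proposition \ref{prop-upper} otherwise. We assume that $|\A|\ge\aleph_n$ and prove $\pd\U\ge n+1$ in both cases of Lemma \ref{lem-dichotomy}.

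\smallskip
\underline{Case (1).}
Take $f$ satisfying (M1) and (M2) for $b_0,\dots,b_n$. Put $\Omega_i=\hat b_i$, and let $\B_{i,a}$ be generated by $\neg a$ and $\neg(b_i\setminus a)$. Hypothesis (a) of Theorem \ref{thm-free} is (M1).

For (b), let $N(T)$ be the finite subalgebra generated by $T$ and $b_0,\dots,b_n$. Let $a_i\le b_i$ lie outside $N(T)$. Some atom $e_i$ of $N(T)$ meets both $a_i$ and $\neg a_i$. As $b_i\in N(T)$, we have $e_i\le b_i$, so $e_i$ meets both $a_i$ and $b_i\setminus a_i$. An element $c\in T\cap\B_{i,a_i}$ is disjoint from one of these two elements, and so it is not above $e_i$. Since $c\in N(T)$, it follows that $c\le\neg e_i$. Therefore
\[
\U\Bigl(T\cap\bigcup_i\B_{i,a_i}\Bigr)\subseteq\sum_i\U(\neg e_i),
\]
and (M2) gives (b). Theorem \ref{thm-free} applies.

\smallskip
\underline{Case (2).}
Let $\G$ be the ultrafilter and $\J$ its complement. Take $f$ for $m=0$ and $b_0=1$. As $\J$ is directed, $\U(\J)=\bigcup_{c\in\J}\U(c)$, so $f\notin\U(\J)$ by (M2). By (M1), $f\in\U(a)+\U(\J)$ for all $a\in\G$. Proposition \ref{prop-filter} applies.
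\end{proof}

Over $\Pa(\N)$, interactions of order one suffice as soon as the subspaces are complete. The following applies, for example, to the spaces of square summable sequences supported in $a$.

\begin{prop}
Let $\U$ be a collection of closed subspaces of a Banach space, over $\Pa(\N)$, with \emph{(I)}. If $\U(\{i\})\ne\U(\emptyset)$ for infinitely many $i$, then $\pd\U=\ell(2^{\aleph_0})$.
\end{prop}

\begin{proof}
The upper bound is Proposition \ref{prop-upper}. For the lower bound we may assume, by Corollary \ref{cor-restriction}, that every $\U(\{i\})$ contains a unit vector $v_i\notin\U(\emptyset)$. The vector $f=\sum_i2^{-i}v_i$ lies in $\U(a)+\U(\N\setminus a)$ for all $a$. If $f\in\U(a)$ and $i\notin a$, then $v_i\in\U(\N\setminus\{i\})\cap\U(\{i\})=\U(\emptyset)$, which is false. Apply Proposition \ref{prop-filter} to an ultrafilter on $\N$ with no base of size less than $2^{\aleph_0}$. Such an ultrafilter exists by a theorem of Posp\'i\v{s}il \cite{Pospisil}.
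\end{proof}

\section{Interaction resolutions for collections of random variables}\label{sec-factor}

\subsection{Intersection property}

Let $\Lambda$ be the commutative $\K$-algebra with basis $(p_a,a\subseteq I)$ and product $p_ap_b=p_{a\cap b}$. Its unit is $p_I$. A $\Lambda$-module $M$ gives a collection $\U^M(a)=p_aM$.

Our three collections are of this form. For $\F$ and $\F_c$, fix $o\in E$ and put $(p_ag)(x)=g(x_a,o_{I\setminus a})$. For $\F_p$, let $p_a$ act as the conditional expectation given the coordinates in $a$.

\begin{lem}\label{lem-module}
Let $\A\subseteq\Pa(I)$ be closed under binary intersections and let $\U=\U^M|_\A$. For $\B\in\Low_f(\A)$ put $q_\B=\prod_a(1-p_a)$, where $a$ runs over the maximal elements of $\B$. Then $\U(\B)$ is the kernel of $q_\B$ in $M$, the collection $\U$ has \emph{(I)}, and every submodule of $M$ is pure.
\end{lem}

\begin{proof}
We have $q_\B p_a=0$ for $a\in\B$, and $1-q_\B$ is a linear combination of the $p_a$ with $a\in\B$. This gives the first statement. If $v\in\U(\B)\cap\U(\B')$, then $v=(1-q_\B)(1-q_{\B'})v\in\U(\B\cap\B')$. If $W$ is a submodule and $v\in W\cap\U(\B)$, then $v=(1-q_\B)v\in\U_W(\B)$. Both properties need only be checked on finitely generated lower sets.
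\end{proof}

\subsection{Length of the resolutions of factor spaces}

\begin{proof}[Proof of Theorem \ref{thm-factor}]
Closure under differences implies that $\A$ is closed under binary intersections, and that $\hat c$ is an algebra of subsets of $c$ for each $c\in\A$. Let $\U$ be one of the three collections. By Lemma \ref{lem-module}, $\U|_\A$ has (I). The upper bounds in (1) and (2) follow from \cite{SP} if every $\hat c$ is finite, and from Proposition \ref{prop-upper} otherwise.

For the lower bounds, fix $c\in\A$. By Corollary \ref{cor-restriction} and Theorem \ref{thm-boolean}, it is enough to show that $\U|_{\hat c}$ has interactions of every order. We first construct functions $g_b\in\U(b)$, for $b\subseteq c$, such that
\[
g_{b\cup b'}=g_b+g_{b'}\ \text{ if }b\cap b'=\emptyset,\qquad p_\emptyset g_b=0,\qquad g_b\ne0\ \text{ if }b\ne\emptyset .
\]

For $\F$, put $s(x)=\{i\in I\mid x_i\neq o_i\}$. Choose a linear form $\lambda$ on $\K^I$ that equals $1$ on the indicator of every singleton, and let $g_b(x)=\lambda(\mathbf 1_{b\cap s(x)})$.

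For $\F_c$ and $\F_p$ the set $c$ is countable. Choose nonzero $\varphi_i\in\U(\{i\})$ with $p_\emptyset\varphi_i=0$ and $\sum_{i\in c}\|\varphi_i\|_\infty<\infty$, and let $g_b=\sum_{i\in b}\varphi_i$.

Given disjoint nonempty $b_0,\dots,b_m\in\hat c$, put $f=g_{b_0}\cdots g_{b_m}$. Writing $g_{b_i}=g_{b_i\setminus a}+g_a$ proves (M1). For (M2), let $e\subseteq b\subseteq c$, and let $h$ be a product of functions $g_{b'}$ with $b'$ disjoint from $b$. Then $p_{I\setminus e}$ fixes $g_{b\setminus e}h$ and kills $g_eh$, so $(1-p_{I\setminus e})(g_bh)=g_eh$. For nonempty $e_i\subseteq b_i$ it follows that
\[
\prod_{i\in[m]}(1-p_{I\setminus e_i})\,f=g_{e_0}\cdots g_{e_m}.
\]
This is nonzero, being a product of nonzero functions of disjoint sets of coordinates. The same operator kills every $\U(c\setminus e_i)$. This proves (M2), and hence (1) and (2).

For (3), let $\A_0$ be the lower set of countable members of $\A$. A class in $L^p$ depends on countably many coordinates. So does a continuous function on a compact product, by the Stone--Weierstrass theorem. Since $\U(a)\cap\U(b)=\U(a\cap b)$, we get $\U(\A)=\U(\A_0)$. Now apply Corollary \ref{cor-restriction}, and (2) to $\A_0$.
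\end{proof}

Strengthening (I) to (sI) does not bound the length either.

\begin{cor}
For every $n\in\N$ there is a collection with \emph{(sI)} and projective dimension $n$.
\end{cor}

\begin{proof}
Let $\A$ be the algebra of finite and cofinite subsets of a set of size $\aleph_n$, so that $\pd\F|_\A=n+1$. The kernel $Z$ of Lemma \ref{lem-exact} has (sI) and $\pd Z=n$.
\end{proof}

\subsection{Factor spaces as the worst case}

\begin{lem}\label{lem-cyclic}
Every ideal $\mathfrak a$ of $\Lambda$ is the annihilator of some $f\in\K^E$.
\end{lem}

\begin{proof}
The algebra $R=\Lambda/\mathfrak a$ is spanned by idempotents, so it is a directed union of subalgebras of the form $\K^m$. In particular every nonzero ideal contains a nonzero idempotent. We construct a linear form $\mu$ on $R$ that vanishes on no nonzero ideal.

Call a nonzero idempotent $e$ homogeneous if $\dim e'R=\dim eR$ for every nonzero idempotent $e'\in eR$. Minimizing the dimension shows that every nonzero ideal contains one. Take a maximal orthogonal family of homogeneous idempotents $e$. The sum of the ideals $eR$ is direct, and every nonzero ideal has nonzero intersection with one of them. It therefore suffices to construct $\mu$ on each $eR$.

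If $\dim eR$ is finite, it is $1$, and we put $\mu(e)=1$. If $\dim eR=\kappa$ is infinite, then $eR$ has exactly $\kappa$ nonzero idempotents $e_\alpha$, $\alpha<\kappa$. Choose $r_\alpha\in e_\alpha R$ outside the span of the earlier $r_\beta$, and require $\mu(r_\alpha)=1$ for all $\alpha$.

View $\mu$ as a form on $\Lambda$ and put $f(x)=\mu(p_{s(x)})$, where $s(x)=\{i\mid x_i\ne o_i\}$. Then $(rf)(x)=\mu(rp_{s(x)})$ for all $r\in\Lambda$. As $s$ maps $E$ onto $\Pa(I)$, we have $rf=0$ exactly when $\mu$ vanishes on $rR$, that is, when $r\in\mathfrak a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-equivalence}]
Proposition \ref{prop-upper} gives (1)$\Rightarrow$(2), and Lemma \ref{lem-module} gives (2)$\Rightarrow$(3).

\smallskip
\underline{(3) implies (1).}
For $\B,\B'\in\Low_f(\A)$, we claim that $q_\B\in q_{\B'}\Lambda$ if and only if $\B'\subseteq\B$. If $\B'\subseteq\B$ then $q_\B=q_\B q_{\B'}$. Conversely, if $q_\B\in q_{\B'}\Lambda$ and $a\in\B'$, then $q_\B p_a=0$. Apply the character of $\Lambda$ that sends $p_b$ to $1$ if $a\subseteq b$ and to $0$ otherwise. It shows that $a$ lies below a maximal element of $\B$, which proves the claim.

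Let $\Phi$ be a filter of $\Low_f(\A)$. By the claim, $\mathfrak a=\bigcup_{\B\in\Phi}q_\B\Lambda$ is an ideal, and $q_\B\in\mathfrak a$ exactly when $\B\in\Phi$. Take $f$ with annihilator $\mathfrak a$. By Lemma \ref{lem-module}, $\Phi=\{\B\in\Low_f(\A)\mid f\in\F(\B)\}$. By Proposition \ref{prop-one}, $\Phi$ has a countable base.

\smallskip
\underline{The last assertion.}
By Proposition \ref{prop-upper}, the projective dimensions of the collections over $\A$ with (I) have a finite maximum $m$. We may assume that $m\geq1$. If $\U$ has (I) and $W$ is pure, then $\Ext^{m+1}(\U/W,-)=0$ by Lemma \ref{lem-pure}, so $\Ext^m(\U,-)\to\Ext^m(\U_W,-)$ is onto. Hence
\begin{equation}\label{eq-top}
\pd\U_W=m\ \Longrightarrow\ \pd\U=m .
\end{equation}

Let $\U$ have (I) and $\pd\U=m$, with $V=\U(\A)$. Let $\G$ run over the nonempty upper sets of $\A$ that are closed under binary intersections. Make $V/\U(\A\setminus\G)$ a $\Lambda$-module by letting $p_b$ act as $1$ if $b$ contains a member of $\G$, and as $0$ otherwise. Let $M$ be the product of these modules and $\iota:V\to M$ the diagonal map. We claim that
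\begin{equation}\label{eq-embedding}
v\in\U(\B)\iff q_\B\,\iota v=0\qquad(v\in V,\ \B\in\Low_f(\A)).
\end{equation}
The right side says that $v\in\U(\A\setminus\G)$ whenever $\G\cap\B=\emptyset$, so it follows from the left side. If $v\notin\U(\B)$, Zorn's lemma gives a maximal lower set $\J\supseteq\B$ with $v\notin\U(\J)$. Its complement $\G$ is nonempty. For $a,b\in\G$, maximality and (I) give $v\in\U(\J\cup(\hat a\cap\hat b))$, so $a\cap b\in\G$. Thus the right side fails, and \eqref{eq-embedding} is proved.

By \eqref{eq-embedding} and Lemma \ref{lem-module}, $\iota$ is injective, its image is pure for $\U^M|_\A$, and the collection induced on this image is $\U$. So $\pd\U^M|_\A=m$ by \eqref{eq-top}. The module $M$ is the union of a continuous chain of submodules with cyclic quotients, and $M\mapsto\U^M$ is exact. By (F3), some cyclic module $R$ has $\pd\U^R|_\A=m$. By Lemma \ref{lem-cyclic}, $R$ is isomorphic to a submodule of $\K^E$, which is pure by Lemma \ref{lem-module}. A last use of \eqref{eq-top} gives $\pd\F|_\A=m$.
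\end{proof}

\begin{rem}
The condition $\chi(\A)=\aleph_0$ holds for countable semilattices and for the chain $\R$. It fails for the semilattice of intervals $[s,t)\subseteq[0,1)$, the empty one included. Indeed, for $0<t<1$ let $\B_t$ be generated by $[0,t)$ and $[t,1)$. No $\B_t$ contains a finite intersection of the others, so the filter they generate has no countable base. This example may be compared with Khusainov's theorem that the chain $\R$ has Hochschild--Mitchell dimension $3$ \cite{Khusainov}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Lauritzen} S. L. Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{SP} G. Sergeant-Perthuis, ``Intersection property and interaction decomposition,'' arXiv:1904.09017, 2019.

\bibitem{BPSV} D. Bennequin, O. Peltre, G. Sergeant-Perthuis, and J. P. Vigneaux, ``Extra-fine sheaves and interaction decompositions,'' arXiv:2009.12646, 2020.

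\bibitem{HL} M. H\"oppner and H. Lenzing, ``Projective diagrams over partially ordered sets are free,'' \emph{J. Pure Appl. Algebra}, vol. 20, pp. 7--12, 1981.

\bibitem{Dobler} C. D\"obler, ``On the Malliavin calculus on product spaces and an infinite de Jong theorem,'' arXiv:2609.15725, 2026.

\bibitem{CG} P. Chakraborty and G. Ghosh, ``On projective and flat persistence modules,'' arXiv:2603.02674, 2026.

\bibitem{Osofsky68} B. L. Osofsky, ``Upper bounds on homological dimensions,'' \emph{Nagoya Math. J.}, vol. 32, pp. 315--322, 1968.

\bibitem{Goblot} R. Goblot, ``Sur les d\'eriv\'es de certaines limites projectives. Applications aux modules,'' \emph{Bull. Sci. Math.}, vol. 94, pp. 251--255, 1970.

\bibitem{GJ} L. Gruson and C. U. Jensen, ``Dimensions cohomologiques reli\'ees aux foncteurs $\varprojlim^{(i)}$,'' in \emph{Lecture Notes in Math.}, vol. 867, pp. 234--294, Springer, 1981.

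\bibitem{Osofsky70} B. L. Osofsky, ``Homological dimension and cardinality,'' \emph{Trans. Amer. Math. Soc.}, vol. 151, pp. 641--649, 1970.

\bibitem{Mitchell} B. Mitchell, ``The cohomological dimension of a directed set,'' \emph{Canad. J. Math.}, vol. 25, pp. 233--238, 1973.

\bibitem{Kuratowski} C. Kuratowski, ``Sur une caract\'erisation des alephs,'' \emph{Fund. Math.}, vol. 38, pp. 14--17, 1951.

\bibitem{Auslander} M. Auslander, ``On the dimension of modules and algebras III,'' \emph{Nagoya Math. J.}, vol. 9, pp. 67--77, 1955.

\bibitem{Pospisil} B. Posp\'i\v{s}il, ``On bicompact spaces,'' \emph{Publ. Fac. Sci. Univ. Masaryk}, no. 270, 1939.

\bibitem{Khusainov} A. A. Khusainov, ``The Hochschild--Mitchell dimension of the set of real numbers is equal to 3,'' \emph{Siberian Math. J.}, vol. 34, 1993.

\end{thebibliography}

\end{document}
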